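# Approximate Lifted Inference with Low-Rank Soft Evidence on Every Pair of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct soft evidence on a unary predicate can be handled efficiently because the partition function is a symmetric function of the evidence. This symmetry persists when the weights on a binary predicate are inner products of $d$-dimensional vectors attached to the $n$ objects, although the weights may all differ. We show how far it can be exploited. Consider a quantifier-free two-variable Markov Logic Network with at most one binary atom per formula, arbitrary soft evidence on its unary predicates, and bounded evidence of fixed rank $d$ on its binary predicates. We give a randomized algorithm that computes the partition function and marginals to relative error $\varepsilon$ in time $n^{O(\log^d(\Delta+2))}\mathrm{poly}(1/\varepsilon)$, where $\Delta\le n$ measures the coupling between binary and unary atoms. This is polynomial for relations of bounded expected degree, and its dependence on $n$ is never worse than $\exp(O(\log^{d+1}n))$. For other quantifier-free two-variable networks, $d$ is multiplied by a constant. When formula weights are part of the input, the exponent $d+1$ is optimal for every $d\ge1$ under the randomized Exponential Time Hypothesis. Exact inference is #P-hard already at rank one.

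## 1 Introduction

Lifted inference gains its speed by treating interchangeable objects together, and evidence about individual objects makes them distinguishable. Bui, Huynh, and de Salvo Braz (2012) showed that this need not be fatal. Their method, LIDE, summarizes a symmetric prior by a table of counts. It then incorporates distinct soft evidence on one unary predicate, using the fact that the partition function is a symmetric polynomial in that evidence. They left evidence on non-unary predicates open.

Unrestricted binary evidence is #P-hard (Van den Broeck and Davis 2012). The known lifted algorithms for it need discrete structure, such as low Boolean rank or bounded treewidth. Soft evidence rarely has such structure. It often comes from a link predictor that assigns a vector to each object and scores a pair by a bilinear form (Nickel, Tresp, and Kriegel 2011). Every pair then receives its own weight, and no two objects are interchangeable. Yet the partition function is still a symmetric function of data attached to single objects. Is this symmetry enough to make inference tractable?

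We give three results.

1. **It is enough for quasi-polynomial approximation.** For quantifier-free two-variable models with one binary atom per formula and bounded evidence of rank $d$, relative error $\varepsilon$ is achievable in randomized time $n^{O(\log^d(\Delta+2))}\mathrm{poly}(1/\varepsilon)$. Like LIDE, the method accepts any symmetric prior on the unary predicates. With a larger exponent, it also covers several binary atoms per formula and evidence that is only approximately of low rank (Theorem 1).
2. **Each unit of rank costs one logarithm.** The worst case of this bound is $\exp(O(\log^{d+1}n))$. Under the randomized Exponential Time Hypothesis (ETH), and with formula weights part of the input, $d+1$ cannot be replaced by a smaller number (Theorem 3).
3. **It is not enough for exact inference.** Rank-one evidence on *Friends* makes the "Friends & Smokes" model #P-hard (Theorem 2).

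The main new tool is a rounding lemma. Any product distribution can be modified so that $r$ given linear statistics barely fluctuate, with no change in its marginals and an entropy loss of only $O(r\log n)$. This lets product distributions serve as proposals even under strong repulsive interactions and exact constraints on counts.

After the background, we reduce the posterior to a quadratic form in a few power sums, prove the rounding lemma, and derive the algorithm. The lower bounds come last.

## 2 Background

### 2.1 Two-Variable Models

A **Markov Logic Network** (MLN) is a set of weighted formulas (Richardson and Domingos 2006). Each true grounding of a formula of weight $w$ multiplies the weight of a world by $e^w$. Hard formulas are allowed.

We consider quantifier-free, constant-free formulas with at most two variables, over equality, unary predicates and $b$ binary predicates. The formulas are fixed. The domain size $n\ge2$ and the factors $e^w$, which are rational, are part of the input. Atoms $R(i,i)$ count as unary. An MLN is **simple** if each formula contains at most one binary atom.

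*Example:* "Friends & Smokes" (Singla and Domingos 2008) is simple. Its formulas are

$$\neg Smokes(x),\quad \neg Cancer(x),\quad \neg Friends(x,y),\quad Smokes(x)\Rightarrow Cancer(x),$$
$$Smokes(x)\wedge Friends(x,y)\Rightarrow Smokes(y).$$

The **type** $\sigma_i\in\{1,\dots,q\}$ of object $i$ is the joint value of its unary atoms. Summing out the binary atoms gives a weight $F(\sigma)$ that depends only on the vector $k$ of type counts. The table of its values $c_k$ is the **counting representation** of $F$, and is computable in polynomial time (Van den Broeck 2011).

Given the types, distinct unordered pairs are independent. We list the atoms $R(i,j)$ and $R(j,i)$ as a vector $a\in\{0,1\}^{2b}$. Its prior distribution given $\sigma_i=s$ and $\sigma_j=t$ is denoted $\pi_{st}$. It is defined whenever the hard formulas allow this pair of types.

Soft evidence consists of a rational factor $\phi_i(s)\ge0$ for each object and type, and a weight $w^R_{ij}$ on each binary atom. Collect the weights of a pair in a vector $w_{ij}\in\mathbb R^{2b}$. The partition function is

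$$Z=\sum_\sigma F(\sigma)\prod_i\phi_i(\sigma_i)\prod_{i<j}\mathbb E_{a\sim\pi_{\sigma_i\sigma_j}}e^{\langle a,w_{ij}\rangle}.\tag{1}$$

**Definition 1.** The binary evidence has **rank** $d$, **bound** $B$ and **residual** $\nu\le B$ if it is given in the form

$$w^R_{ij}=B\langle u^R_i,v^R_j\rangle+e^R_{ij},\qquad u^R_i,v^R_j\in[-1,1]^d,\quad |e^R_{ij}|\le\nu .$$

Every matrix of rank $d$ with entries in $[-B,B]$ has this form with $\nu=0$. Indeed, take a $d\times d$ submatrix of largest absolute determinant. By Cramer's rule, every row is a combination of the corresponding $d$ rows with coefficients in $[-1,1]$. Arbitrary bounded evidence is the case $d=0$, $\nu=B$.

**Definition 2.** The **coupling** $\Delta$ is $n$ times the largest total variation distance between two of the distributions $\pi_{st}$.

We always have $\Delta\le n$. If each binary atom has prior probability $O(1/n)$ given any types, then $\Delta=O(1)$. The same holds if the formulas linking binary to unary atoms have weights $O(1/n)$, as in the scaling of Mittal et al. (2019).

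### 2.2 Lifted Inference and Binary Evidence

Unary evidence preserves the tractability of two-variable models (Van den Broeck and Davis 2012; Niepert and Van den Broeck 2014). Hard binary evidence does so when it has bounded Boolean rank (Van den Broeck and Darwiche 2013) or bounded treewidth (Kůla et al. 2025). Bounded Boolean rank leaves a bounded number of kinds of objects, whereas real rank one can already leave $n$ kinds. Gribkoff, Van den Broeck, and Suciu (2014) allow arbitrary weights but restrict the formulas.

The closest algorithm is that of Koehler, Lee, and Risteski (2022) for approximately low-rank Ising models. It gives polynomial time for $\Delta=O(1)$ when there are two types and $F$ is constant. Its cost is exponential in the total size of the negative outlying eigenvalues, which here can be of order $\Delta$, and hence of order $n$. Anari, Koehler, and Vuong (2024) treat a large negative eigenvalue in the all-ones direction. Our cost depends only on the number of outlying directions, whatever their signs, and we allow any symmetric $F$ and any fixed number of types. In return, we need a bound on the Frobenius norm of the remainder, which those papers do not. Eldan (2020) proved a related bound of order $r\log n$ on the error of the mean-field approximation at rank $r$.

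## 3 Lifted Inference with Low-Rank Evidence

**Theorem 1.** *Fix the formulas of a quantifier-free two-variable MLN, and fix $d$ and $B$. Let $D=d$ if the MLN is simple, and $D=2bd$ otherwise. Given arbitrary unary evidence and binary evidence of rank $d$, bound $B$ and residual $\nu$, a randomized algorithm computes $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time*

$$n^{O(\log^D(\Delta+2)+\nu^2\Delta^2)}\cdot\mathrm{poly}(\text{input size},1/\varepsilon).$$

*If $Z>0$, the same holds for the posterior probability of any ground atom. Both statements remain true if $F$ is multiplied by any nonnegative symmetric function given by its counting representation.*

The last sentence makes the method a wrapper in the sense of LIDE. Further constant-free formulas that share only unary predicates with the model just change the table $c_k$, which any other method may supply.

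When $\nu=0$, there is a more direct approach: approximate the pair terms by polynomials to accuracy $\varepsilon/n^2$ and run a dynamic program on rounded power sums. Its exponent involves $\log^D(n/\varepsilon)$. Theorem 1 stops the expansion at a degree that depends only on $\Delta$, and corrects for the remainder by sampling.

Throughout this section, hidden constants depend only on the formulas, $d$ and $B$. We assume that the exponent in Theorem 1 is at most $n$, since otherwise we can enumerate all $q^n$ terms of (1).

### 3.1 Power Sums of the Evidence

Identify $\sigma$ with its indicator vector in $\mathbb R^{nq}$, indexed by pairs $(i,s)$. For an $nq\times nq$ matrix $T$, let $\|T\|$ be its operator norm, $\|T\|_F$ its Frobenius norm, and $\mathrm{dg}(T)=\sum_i\max_{s,t}|T_{(i,s),(i,t)}|$.

**Proposition 1.** *After rescaling the factors $\phi_i(s)$ and removing a computable constant factor,*

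$$Z=\sum_\sigma F(\sigma)W(\sigma),\qquad W(\sigma)=e^{\sigma^\top J\sigma}\prod_i\phi_i(\sigma_i),\qquad J=M^\top AM+T.$$

*Here $M$ has $r=O(\log^D(\Delta+2)+\nu^2\Delta^2)$ rows, $r\ge1$, and its columns have norm at most $1$. The matrices $A$ and $T$ are symmetric, and*

$$\|A\|=O(1),\qquad \|T\|\le\tfrac16,\qquad \|T\|_F^2+\mathrm{dg}(T)\le r.\tag{2}$$

*Proof.* Let $\eta=\Delta/n$. Let $\pi_0$ be one of the $\pi_{st}$, and use it in place of any undefined $\pi_{st}$. Put

$$f_{st}(w)=\ln\mathbb E_{\pi_{st}}e^{\langle a,w\rangle}-\ln\mathbb E_{\pi_0}e^{\langle a,w\rangle}.$$

When $F(\sigma)>0$, the last product in (1) equals $\exp\big(\frac12\sum_{i\ne j}f_{\sigma_i\sigma_j}(w_{ij})\big)$ times a factor independent of $\sigma$.

Suppose the coordinates of $w$ have bounded real parts, and imaginary parts at most $1/(4b)$ in absolute value. Then both expectations have real part bounded below by a positive constant, and they differ by $O(\eta)$. So $f_{st}$ is holomorphic and $O(\eta)$ in this region. By Cauchy's estimate, its gradient is $O(\eta)$ at bounded real points.

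*The low-rank part.* Let $J^0$ be the symmetrization of the matrix with entries $\frac12f_{st}(w_{ij})$, evaluated with the residuals removed. We include the blocks $i=j$ and cancel their contribution by rescaling $\phi_i$.

Before symmetrization, $J^0$ is a sum of $O(1)$ matrices with entries $g_{st}(z_i,z'_j)$, where $z_i,z'_j\in[-1,1]^D$. In general there is one summand, and $z_i=z'_i$ lists all the vectors of object $i$. For a simple MLN the $\pi_{st}$ are product distributions, so there is one summand for each of the $2b$ atoms, and it involves one vector of each object.

Each $g_{st}$ is holomorphic and $O(\eta)$ on a fixed complex neighborhood of the cube. A function bounded by $1$ inside the Bernstein ellipse of parameter $\kappa>1$ has $j$-th Chebyshev coefficient at most $2\kappa^{-j}$ (Trefethen 2013, Theorem 8.1). Applying this in each variable gives, for a constant $\kappa>1$,

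$$g_{st}(z,z')=\sum_{\alpha,\beta\in\mathbb N^D}g^{st}_{\alpha\beta}\,\chi_\alpha(z)\chi_\beta(z'),\qquad |g^{st}_{\alpha\beta}|=O(\eta\,\kappa^{-|\alpha|-|\beta|}).$$

Here $\chi_\alpha$ is a product of Chebyshev polynomials, so $|\chi_\alpha|\le1$ on the cube.

Keep the terms with $|\alpha|,|\beta|\le K$. The error in each entry is $O(\eta\kappa^{-K/2})$. For some $K=O(\log(\Delta+2))$, the discarded part $T^0$ of $J^0$ has entries at most $1/(20qn)$ in absolute value. Thus $\|T^0\|_F\le1/20$ and $\mathrm{dg}(T^0)\le1$.

The retained part is a quadratic form in the $O((K+1)^D)$ power sums

$$\kappa^{-|\alpha|/2}\sum_{i:\sigma_i=s}\chi_\alpha(z_i),\qquad \kappa^{-|\beta|/2}\sum_{j:\sigma_j=t}\chi_\beta(z'_j).$$

Take these as rows of $M$. By geometric decay, the columns have norm $O(1)$ and the matrix of the form has Frobenius norm $O(\eta)=O(1)$.

*The residual.* Put $J=J^0+E$, where the symmetric matrix $E$ accounts for the residuals. It has zero diagonal blocks and entries $O(\eta\nu)$, so $\|E\|_F=O(\nu\Delta)$.

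Let $E'$ be the spectral part of $E$ with eigenvalues exceeding $1/20$ in absolute value. Its rank is $O(\nu^2\Delta^2)$, and its matrix absolute value satisfies $|E'|\preceq20E^2$. Write $E'=N^\top SN$, with $S$ a diagonal matrix of signs and $N^\top N=|E'|$. The squared column norms of $N$ are $O(n\eta^2\nu^2)=O(1)$, because $\nu^2\Delta^2\le n$. Also $\mathrm{dg}(E')\le\mathrm{tr}|E'|=O(\nu^2\Delta^2)$.

Append $N$ to $M$ and put $T=T^0+E-E'$, so that $\|T\|\le1/10$. Rescaling $M$ by a constant and adding zero rows gives (2). $\square$

All these quantities can be computed to accuracy $\varepsilon/\mathrm{poly}(n)$ in polynomial time. The slack between $1/10$ and $1/6$ absorbs the numerical error, so we treat them as exact.

### 3.2 Rounding a Product Distribution

Let $x=(x_1,\dots,x_n)$ be a list of distributions on types, viewed as a vector in $\mathbb R^{nq}$. Write $\mu_x$ for their product and $H(x)=\sum_iH(x_i)$ for its entropy.

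**Lemma 1.** *Let $M$ have $r$ rows and columns $m_i(s)$ of norm at most $1/2$. For every $x$ there is a distribution $\rho$ on assignments with*

$$\mathbb E_\rho\,\sigma=x,\qquad \mathbb E_\rho\|M(\sigma-x)\|^2\le2r,\qquad \mathrm{KL}(\rho\,\|\,\mu_x)\le2r\ln(n+1).$$

The distribution $\rho$ is the output of Algorithm 1, which is used only in the analysis. Updating the remaining probabilities after each draw is familiar from survey sampling (Bondesson and Thorburn 2008). Variance bounds of this kind are known for the Gram–Schmidt walk (Bansal et al. 2018; Harshaw et al. 2024). What we need in addition is the bound on relative entropy.

---

**Algorithm 1** Rounding

For $i=1,\dots,n$:

1. For $j\ge i$, let $\xi_j(s)=m_j(s)-\sum_tx_j(t)m_j(t)$ and $C_j=\sum_sx_j(s)\xi_j(s)\xi_j(s)^\top$.
2. Let $\Omega=I+\sum_{j>i}C_j$.
3. Draw $\sigma_i$ from $x_i$, and let $\theta=\Omega^{-1}\xi_i(\sigma_i)$.
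4. Replace $x_i$ by the point mass at $\sigma_i$.
5. For all $j>i$ and all $t$, multiply $x_j(t)$ by $1-\langle\xi_j(t),\theta\rangle$.

---

*Proof.* We have $\|\xi_j(t)\|\le1$, $\|\theta\|\le1$ and $\sum_tx_j(t)\xi_j(t)=0$. Hence each $x_j$ remains a distribution. Since $\theta$ has conditional mean zero, $x$ evolves as a martingale, and $\mathbb E_\rho\sigma$ equals its initial value.

Consider iteration $i$, conditioned on the past, and let $x'$ be the updated vector. Then

$$M(x'-x)=\xi_i(\sigma_i)-(\Omega-I)\theta=\theta,\qquad \mathbb E\|\theta\|^2=\mathrm{tr}(\Omega^{-1}C_i\Omega^{-1}).$$

Since $\mathbb Ex'_j=x_j$ and relative entropy is at most the $\chi^2$ divergence,

$$\mathbb E\sum_{j>i}\big(H(x_j)-H(x'_j)\big)=\mathbb E\sum_{j>i}\mathrm{KL}(x'_j\|x_j)\le\mathbb E\sum_{j>i}\theta^\top C_j\theta\le\mathrm{tr}(\Omega^{-1}C_i).\tag{3}$$

Let $S_i=\Omega+C_i$ in iteration $i$, and let $S_{n+1}=I$. A covariance matrix is a concave function of its distribution, so $\mathbb ES_{i+1}\preceq\Omega$.

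The matrix $X=\Omega^{-1/2}C_i\Omega^{-1/2}$ satisfies $0\preceq X\preceq I$. Therefore $\ln(I+X)\succeq X/2$ and $I-(I+X)^{-1}\succeq X/2$. The functions $\ln\det S$ and $-\mathrm{tr}\,S^{-1}$ are increasing and concave, so Jensen's inequality gives

$$\tfrac12\mathrm{tr}(\Omega^{-1}C_i)\le\ln\det S_i-\ln\det\Omega\le\ln\det S_i-\mathbb E\ln\det S_{i+1},$$

$$\tfrac12\mathrm{tr}(\Omega^{-1}C_i\Omega^{-1})\le\mathrm{tr}\,\Omega^{-1}-\mathrm{tr}\,S_i^{-1}\le\mathbb E\,\mathrm{tr}\,S_{i+1}^{-1}-\mathrm{tr}\,S_i^{-1}.$$

Both right-hand sides telescope. Martingale increments are orthogonal, so the second line yields $\mathbb E_\rho\|M(\sigma-x)\|^2\le2r$.

Because $\rho$ has marginals $x$, we have $\mathrm{KL}(\rho\|\mu_x)=H(x)-H(\rho)$. By the chain rule, $H(\rho)$ is the sum over $i$ of the expected entropy of $x_i$ at the moment when $\sigma_i$ is drawn. Thus $H(x)-H(\rho)$ is the expected sum of the losses (3). By the first line, it is at most $2\ln\det S_1\le2r\ln(n+1)$. $\square$

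Since $F$ is arbitrary, we also need to attain the type counts exactly.

**Lemma 2.** *Let $M$ be as in Proposition 1, and suppose $k=\sum_ix_i$ is an integer vector. With $\mu_x$-probability at least $n^{-O(r)}$, the assignment $\sigma$ has counts $k$ and $\|M(\sigma-x)\|^2=O(r)$.*

*Proof.* Append to $M$ the $q$ rows that count types, divide by $3$, and apply Lemma 1. Let $\mathcal E$ be the event that both $M(\sigma-x)$ and the deviation of the counts from $k$ have squared norm at most $36(r+q)$. Markov's inequality gives $\rho(\mathcal E)\ge1/2$. From $\rho(\mathcal E)\ln(1/\mu_x(\mathcal E))\le\mathrm{KL}(\rho\|\mu_x)+\ln2$ we get $\mu_x(\mathcal E)\ge n^{-O(r)}$.

We now repair the counts of each $\sigma\in\mathcal E$. Draw an arc from type $s$ to type $t$ if some object $j$ has $\sigma_j=s$ and $x_j(t)\ge1/(qn)$. We claim that every overfull type has a path to an underfull one.

Otherwise, let $\mathcal R$ be the set of types reachable from it, and let $\ell$ be the number of objects whose type lies in $\mathcal R$. Then $\ell\ge1+\sum_{t\in\mathcal R}k_t$. These objects have total $x$-mass less than $1$ outside $\mathcal R$, so $\sum_{t\in\mathcal R}k_t>\ell-1$, a contradiction.

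Moving one object along each arc of a simple such path reduces the total excess by one. After at most $L=O(\sqrt r)$ moves the counts equal $k$, and $M\sigma$ has moved by at most $2L$. Each move multiplies $\mu_x(\sigma)$ by at least $1/(qn)$. At most $(qn+1)^L$ assignments have the same repaired form. The repaired assignments therefore have total probability at least $n^{-O(r)}$. $\square$

The remainder $T$ is controlled by the standard decoupling proof of the Hanson–Wright inequality (Rudelson and Vershynin 2013).

**Lemma 3.** *If $T$ satisfies (2), $\sigma\sim\mu_x$ and $y=\sigma-x$, then $\mathbb Ee^{\pm2y^\top Ty}\le e^{16r}$.*

*Proof.* The diagonal blocks contribute at most $8\,\mathrm{dg}(T)$ to the exponent. The off-diagonal part of $y^\top Ty$ is the average of $4y_V^\top T'y_{\bar V}$ over all subsets $V$ of objects, where $T'$ is the corresponding submatrix. By Jensen's inequality it suffices to treat a fixed $V$.

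Hoeffding's lemma gives $\mathbb Ee^{\langle\theta,y\rangle}\le e^{\|\theta\|^2/4}$. Let $g$ be a standard Gaussian vector, and let $s_j\le1/6$ be the singular values of $T'$. Then

$$\mathbb Ee^{\pm8y_V^\top T'y_{\bar V}}\le\mathbb Ee^{16\|T'y_{\bar V}\|^2}=\mathbb Ee^{\sqrt{32}\,g^\top T'y_{\bar V}}\le\mathbb Ee^{8\|T'^\top g\|^2}=\prod_j(1-16s_j^2)^{-1/2}\le e^{16\|T\|_F^2}.\qquad\square$$

### 3.3 A Relaxation of the Posterior

Write $Z=\sum_kc_kZ_k$, where $Z_k$ is the sum of $W(\sigma)$ over assignments with counts $k$. The $Z_k$ take the place of the elementary symmetric polynomials in LIDE.

Let $P_k$ be the polytope of lists $x$ with $\sum_ix_i=k$ and with $x_i(s)=0$ whenever $\phi_i(s)=0$. If it is empty, then $Z_k=0$. Otherwise, put $h_i(s)=\ln\phi_i(s)$ on the remaining coordinates, and for a symmetric matrix $Q$ define

$$\Phi_Q(x)=H(x)+\langle h,x\rangle+x^\top Qx,\qquad \Phi^*_k=\max_{x\in P_k}\Phi_J(x).$$

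Let $x,\sigma\in P_k$ with $\mu_x(\sigma)>0$, and let $y=\sigma-x$. The derivative of $H$ at $x$ in direction $y$ is $-\ln\mu_x(\sigma)-H(x)$. Consequently,

$$\langle h,\sigma\rangle+\sigma^\top Q\sigma=\Phi_Q(x)+\ln\mu_x(\sigma)+y^\top Qy+\partial_y\Phi_Q(x).\tag{4}$$

**Lemma 4.** *If $P_k$ is nonempty, then $Z_k\ge n^{-O(r)}e^{\Phi^*_k}$.*

*Proof.* Let $x$ maximize $\Phi_J$ on $P_k$. Suppose $\sigma$ has counts $k$ and $\mu_x(\sigma)>0$. Then $x\pm\tau y\in P_k$ for small $\tau>0$, so $\partial_y\Phi_J(x)=0$. By (4),

$$W(\sigma)=e^{\Phi_k^*}\,\mu_x(\sigma)\,e^{(My)^\top A(My)+y^\top Ty}.$$

On the event of Lemma 2, $(My)^\top A(My)\ge-O(r)$. By Lemma 3, the probability that $y^\top Ty<-Cr\ln n$ is at most $e^{16r}n^{-2Cr}$. For a large constant $C$, this is at most half the probability of that event. Summing over the rest of the event proves the claim. $\square$

The Gibbs variational principle alone would lose an additive term of order $\Delta$ in $\ln Z_k$, coming from the diagonal blocks of $J$. Lemma 1 is what avoids this loss.

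### 3.4 Computing $Z$

We cannot maximize $\Phi_J$ directly, since it is not concave. However, the Hessian of $H$ is at most $-I$ and $\|T\|\le1/6$, so $\Phi_T$ is strongly concave.

Cover $[-n,n]^r$ by disjoint half-open cubes of side $\Theta(1/(nr))$. Choose the constant so that $z^\top Az$ differs by at most $1$ between points of norm at most $n$ in the closure of one cube. There are $n^{O(r)}$ cubes.

---

**Algorithm 2** One unbiased estimate of $Z$

1. Set $X\leftarrow0$ and $\tau\leftarrow1/(2qn)$.
2. For each $k$ and each cube $\mathcal C$ such that $P=\{x\in P_k: Mx\in\overline{\mathcal C}\}$ is nonempty:
   - Find $\tilde x\in P$ within $\tau$, in each coordinate, of the maximizer $x$ of $\Phi_T$ on $P$.
   - Set $\hat x_i(s)\leftarrow(\tilde x_i(s)+\tau)/(1+q\tau)$ and draw $\sigma\sim\mu_{\hat x}$.
   - If $\sigma$ has counts $k$ and $M\sigma\in\mathcal C$, add $c_kW(\sigma)/\mu_{\hat x}(\sigma)$ to $X$.
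3. Return $X$.

---

Maximum-entropy product distributions have been used in a similar way by Csiszár (1984) and by Barvinok and Hartigan (2010).

*Proof of Theorem 1 for $Z$.* By strong concavity, the ellipsoid method finds $\tilde x$ in polynomial time. Every assignment with $W(\sigma)>0$ belongs to exactly one pair $(k,\mathcal C)$, so $\mathbb EX=Z$.

Fix $(k,\mathcal C)$ and an assignment $\sigma\in P$, and let $y=\sigma-x$. Optimality gives $\partial_y\Phi_T(x)\le0$. This forces $\mu_x(\sigma)>0$, since otherwise the derivative would be $+\infty$. Apply (4) with $Q=T$ and use the choice of the cubes:

$$W(\sigma)\le e^{\Phi_J(x)+1}\mu_x(\sigma)e^{y^\top Ty}\le e^{\Phi^*_k+1}\mu_x(\sigma)e^{y^\top Ty}.$$

Moreover $\mu_{\hat x}\ge(1+q\tau)^{-n}\mu_x\ge\mu_x/2$. By Lemmas 3 and 4, the second moment of the contribution of $(k,\mathcal C)$ is at most

$$2c_k^2\,e^{2\Phi_k^*+2}\,\mathbb E_{\mu_x}e^{2y^\top Ty}\le n^{O(r)}(c_kZ_k)^2\le n^{O(r)}Z^2 .$$

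The contributions are independent, and there are $n^{O(r)}$ of them. Hence $\mathrm{Var}\,X\le n^{O(r)}Z^2$. By Chebyshev's inequality, the mean of $n^{O(r)}/\varepsilon^2$ runs has the required accuracy. The only property of the $c_k$ that we used is nonnegativity. $\square$

### 3.5 Marginal Inference

Setting some $\phi_i(s)$ to zero restricts the type of object $i$ and preserves all hypotheses. So the probability of any event about the types of one or two objects is a ratio of partition functions that we can approximate, or a sum of $O(1)$ such ratios. Taking medians of repeated estimates controls the failure probability.

For a binary atom on $(i,j)$, sum over $s,t$ the probability that $(\sigma_i,\sigma_j)=(s,t)$, multiplied by the explicit conditional probability of the atom. All terms are nonnegative, so relative error is preserved. This completes the proof of Theorem 1.

## 4 Lower Bounds

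We first show that approximation is unavoidable.

**Theorem 2.** *Give "Friends & Smokes" any finite formula weights with rational factors, the last weight being nonzero. Computing $Z$ exactly is #P-hard under Turing reductions. This holds even when all evidence factors are rational, the evidence on $Smokes$ is the same for all objects, and the weights on $Friends$ have rank one and lie in $(0,1]$.*

*Proof.* Counting independent sets in 3-regular graphs is #P-complete (Greenhill 2000). Given such a graph on $\{1,\dots,n\}$, define integers $a_{il}$ by

$$p_i(j)=\prod_{k\text{ adjacent to }i}(j-k)^2=\sum_{l=0}^6a_{il}\,j^l,$$

and put $a_{i7}=1$. For a sufficiently large integer $N=n^{O(1)}$, define the positive integers

$$u_i=\sum_{l=0}^7a_{il}N^l,\qquad v_j=\sum_{m=0}^6j^mN^{8m}.$$

Give $Friends(i,j)$ the weight $u_iv_j\ln t$, where $t$ is rational and $1<t\le1+1/\max_{i,j}u_iv_j$. Give each $Smokes(i)$ a factor $y>0$. Then $Z$ is a polynomial in $t$ and $y$ of degree $n^{O(1)}$, and interpolation recovers its coefficients.

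The exponent of $t$ in a world is $\sum u_iv_j$, summed over its true binary atoms $Friends(i,j)$. In balanced base $N$, the digit in position $l+8m$ is $\sum a_{il}j^m$. The exponent therefore determines the number of these atoms, from $l=7$ and $m=0$. It also determines $\sum p_i(j)$, from the digits with $l=m$. The latter sum vanishes exactly when every such atom lies on an edge of the graph.

We can thus compute the total weight of the worlds in which this happens, with a variable $z$ marking each true binary atom. Up to a known constant, it equals

$$\sum_{S\subseteq\{1,\dots,n\}}(\mu y)^{|S|}(1+\beta z)^{3n-\mathrm{cut}(S)}(1+\beta z/\lambda)^{\mathrm{cut}(S)}.$$

Here $S$ is the set of smokers, $\mu,\beta>0$ are known, and $\lambda\ne1$ is the factor of the last formula. The polynomials $(1+\beta z)^{3n-c}(1+\beta z/\lambda)^c$, for $0\le c\le3n$, are linearly independent. So we obtain the number of sets of each size and cut value. The independent sets are those with $\mathrm{cut}(S)=3|S|$. $\square$

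The proof works equally well with $\beta=1/n$. Exact inference is therefore hard even where Theorem 1 runs in polynomial time.

Next we show that the worst-case exponent for simple MLNs is optimal. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), randomized ETH implies that no bounded-error algorithm decides 3-SAT with $L$ clauses in time $2^{o(L)}$.

**Theorem 3.** *Assume randomized ETH. There is a fixed simple set of formulas with the following property. For every $d\ge1$ and $\gamma>0$, no randomized algorithm running in time $\exp(O(\log^{d+1-\gamma}n))\cdot\mathrm{poly}(\text{input size})$ approximates $Z$ within a factor $2^n$, for evidence of rank $d$, bound $4$ and residual $0$. As in Theorem 1, the formula weights and the unary evidence are part of the input.*

The proof is in the appendix. It uses both kinds of evidence. The binary evidence connects about $\log^dn$ groups of objects. The distinct unary evidence within a group lets its count store about $\log n$ bits.

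## 5 Conclusion

The symmetry of the partition function that underlies LIDE remains useful for binary evidence. It no longer gives efficient exact answers, unless #P-hard problems are easy. For bounded low-rank evidence in quantifier-free two-variable models, it gives relative approximations in quasi-polynomial time, under any symmetric prior on the unary predicates. For simple models the worst-case cost is $\exp((\log n)^{d+1\pm o(1)})$ under randomized ETH, and LIDE's polynomial time corresponds to $d=0$.

Several cases remain open. Our lower bound uses a formula weight that depends on $n$, unary weights of polynomial size, and a polynomially large coupling. It does not settle the complexity for fixed formula weights or for small $\Delta$. Quantified formulas and unbounded binary weights are also outside Theorem 1.

## Appendix

**Proof of Theorem 3.** Take a 3-SAT instance with $L$ clauses, and let $K=\Theta(L^{1/(d+1)})$ be a multiple of $3$. The notation $\tilde O$ hides powers of $\log K$. We will build an instance with $n=2^{\tilde O(K)}$ objects in time $\mathrm{poly}(n)$. An algorithm as in the theorem would then decide satisfiability in time $2^{\tilde O(K^{d+1-\gamma})+\tilde O(K)}=2^{o(L)}$.

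The first step packs bits into words and routes them, in the manner of Marx (2010).

**Lemma 5.** *In time $2^{O(K)}$ one can construct $\tilde O(K^d)$ homogeneous integer equations in $\tilde O(K^d)$ unknowns $x_a$, with nonempty lists $S_a\subseteq\{0,\dots,2^{4K}\}$, that have a solution with all $x_a\in S_a$ exactly when the formula is satisfiable. Each equation has at most five unknowns and coefficients at most $2^{3K}$ in absolute value. Each unknown occurs in at most three equations.*

*Proof.* Give each occurrence of a variable its own bit. List these bits clause by clause, pad the list, and cut it into $O(K^d)$ words of $K$ bits. Constrain each word to satisfy its clauses.

Now sort the occurrences by variable name. A sorting network sorts blocks of equal size when each comparator is replaced by a merge followed by a split (Baudet and Stevenson 1978). Batcher's (1968) network needs $\tilde O(K^d)$ comparators. The names are known in advance, so each comparator is a fixed rearrangement of the bits of two words into two new words. Impose it as a constraint. Finally, constrain each two consecutive output words so that bits of the same variable agree.

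Each constraint involves at most four words $z_0,\dots,z_3$, and each word lies in at most three constraints. Give each word the list $\{0,\dots,2^K-1\}$. For each constraint, add an unknown equal to $\sum_l2^{lK}z_l$, whose list encodes the allowed tuples. $\square$

Let $g(u,v)=(1+u_1v_1)e^{\langle u,v\rangle}$. Let $G_\ell$ be the matrix of $g$ on the grid $\{0,1/\ell,\dots,(\ell-1)/\ell\}^d$.

**Lemma 6.** *We have $G_\ell\succeq\ell^{-O(\ell)}I$. Multiplication by $G_\ell$ has a real linear circuit of size $O(\ell^d\log\ell)$ and depth $O(\log\ell)$, with constants of size $\ell^{O(1)}$, whose fan-in and fan-out are bounded by an absolute constant.*

*Proof.* Write $G_\ell=E+\Lambda E\Lambda$, where $E=(e^{\langle u,v\rangle})$ and $\Lambda=\mathrm{diag}(u_1)$. The power series of the exponential shows that $E\succeq0$, so $G_\ell\succeq E$.

The matrix $E$ is the $d$-th tensor power of the Vandermonde matrix $(e^{ab/\ell^2})_{0\le a,b<\ell}$. The nodes of this matrix lie in $[1,e]$ and are at least $\ell^{-2}$ apart. By Lagrange's formula its inverse has entries of size $\ell^{O(\ell)}$, which gives the first claim.

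Since $e^{\langle u,v\rangle}=e^{\|u\|^2/2}e^{-\|u-v\|^2/2}e^{\|v\|^2/2}$, multiplication by $E$ consists of two scalings and a convolution. Embed the convolution in a cyclic one of length $O(\ell^d)$ and use the radix-2 fast Fourier transform, keeping real and imaginary parts separately. $\square$

**Lemma 7.** *Satisfiability reduces, in time $2^{\tilde O(K)}$, to finding*

$$\mathrm{OPT}=\max_{t\in[0,1]^m}\Big(\sum_{a,b}P_{ab}t_at_b+\sum_a\psi_a(t_a)\Big)$$

*within additive error $2^{-\tilde O(K)}$. Here $m=\tilde O(K^d)$, each $\psi_a$ is concave and 1-Lipschitz with $\psi_a(0)=0$, and*

$$P_{ab}=\sum_{l=1}^{c}\alpha_{al}\beta_{bl}\,g(u_{al},v_{bl})\tag{5}$$

*for an absolute constant $c$, with $|\alpha_{al}|,|\beta_{bl}|\le1$ and $u_{al},v_{bl}\in[0,1]^d$.*

*Proof.* Pad the unknowns $x$ of Lemma 5 to $\ell_1^d$ in number, using the list $\{0\}$. Introduce a vector $y$ and one unknown for each gate of the circuit for $G_{\ell_1}y$. Take the equations of Lemma 5, the gate equations, and equations stating that the outputs equal $x$.

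Write this system as $\mathcal Az=0$, where $z$ lists all $m$ unknowns, and pad it to $\ell_2^d$ rows. Both $\ell_1$ and $\ell_2$ are $\tilde O(K)$. The number of nonzero entries in each column of $\mathcal A$ is bounded by an absolute constant.

Restrict $x_a$ to $[\min S_a,\max S_a]$. By Lemma 6, there is a number $U=2^{\tilde O(K)}$ with $U\ge5\cdot2^{3K}$ such that:

- $\|x\|\le U$ and $G_{\ell_2}\succeq I/U$;
- $\|G_{\ell_1}y-x\|\le U\|\mathcal Az\|$ for all $z$;
- when $y=G_{\ell_1}^{-1}x$, the entries of $y$ and the correct gate values lie in $[-U,U]$.

Restrict the unknowns other than $x$ to $[-U,U]$.

Let $\lambda_a$ be the piecewise linear interpolation of $x\mapsto x^2$ at the points of $S_a$. It is convex. Between consecutive points $s<s'$ of the list,

$$\lambda_a(x)-x^2=(x-s)(s'-x)\ge\tfrac12\mathrm{dist}(x,S_a).$$

Consider the objective

$$\Gamma(z)=x^\top G_{\ell_1}y-\sum_a\lambda_a(x_a)-4U^6(\mathcal Az)^\top G_{\ell_2}(\mathcal Az).$$

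If the formula is satisfiable, $\Gamma$ attains the value $0$.

Suppose it is not, and put $e=\|\mathcal Az\|$ and $\zeta=\max_a\mathrm{dist}(x_a,S_a)$. Rounding $x$ to the lists violates some integer equation by at least $1$, so $e+U\zeta\ge1$. Hence

$$\Gamma(z)\le-\frac\zeta2+U^2e-4U^5e^2\le-\frac1{2U}+2U^2e-4U^5e^2\le-\frac1{4U}.$$

The quadratic part of $\Gamma$ has the form (5), apart from the bound on the coefficients. One summand represents $x^\top G_{\ell_1}y$. For each pair $(j,j')$, a further summand pairs the $j$-th equation containing $z_a$ with the $j'$-th equation containing $z_b$.

Map each interval affinely from $[0,1]$. This preserves the form (5) and adds only linear and constant terms. Remove the constant, absorb the linear terms into the concave functions, and divide by a suitable $2^{\tilde O(K)}$. $\square$

We now construct the MLN. It has one unary predicate $On$, and a binary predicate $R_{l,e,e'}$ for each $l\le c$ and $e,e'\in\{0,1\}$. Each binary predicate $R$ has two formulas,

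$$\ln p:\ R(x,y),\qquad\qquad \ln\lambda_R:\ x\ne y\wedge On(x)\wedge On(y)\wedge R(x,y),$$

where $\lambda_R=3/2$ if $e=e'$, and $\lambda_R=1/2$ otherwise.

Let $N$ be a power of $64$, and put $\delta=N^{-1/6}$, $p=\delta^3$ and $S=N^2p\delta^2/2=N^{7/6}/2$. The domain consists of $m$ groups of $N$ objects, so $n=mN$.

*Binary evidence.* Let $\mathbf e_1$ be the first unit vector. For $i$ in group $a$ and $j$ in group $b$, give $R_{l,e,e'}(i,j)$ the weight

$$\langle u_{al}+e\,\delta\alpha_{al}\mathbf e_1,\ v_{bl}+e'\delta\beta_{bl}\mathbf e_1\rangle .$$

This evidence has rank $d$ and bound $4$.

Sum out the binary atoms and remove a computable factor that does not depend on $On$. Each ordered pair of distinct objects that both satisfy $On$ then adds to the log-weight

$$\sum_R\ln\frac{1+\lambda_Rp\,e^{w^R_{ij}}}{1+p\,e^{w^R_{ij}}}=\frac p2\sum_{l,e,e'}(-1)^{e+e'}e^{w^{R_{l,e,e'}}_{ij}}+O(p^2)=\frac{p\delta^2}2\big(P_{ab}+O(\delta)\big).$$

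The last step holds because the alternating sum is a mixed second difference, and $\partial_{u_1}\partial_{v_1}e^{\langle u,v\rangle}=g(u,v)$.

*Unary evidence.* On the $j$-th object of group $a$, give $On$ the weight

$$S\big(\psi_a(j/N)-\psi_a((j-1)/N)\big).$$

By concavity these weights do not increase with $j$. So the best choice of $t_aN$ objects from the group has total weight $S\psi_a(t_a)$.

*Recovering the optimum.* Restricting $t$ to multiples of $1/N$ and omitting the pairs $i=j$ changes the objective by $O(m^2/N)$. The largest log-weight of an assignment to $On$ is therefore $S(\mathrm{OPT}+O(m^2\delta))$. There are $2^n$ assignments, and $n=2Sm\delta$. Up to the computable constant,

$$\ln Z=S\big(\mathrm{OPT}+O(m^2\delta)\big).$$

This estimate remains true if $Z$ is replaced by any approximation within a factor $2^n$. It also survives rounding the vectors and the unary factors to rationals of $\mathrm{poly}(n)$ bits. For a suitable $N=2^{\tilde O(K)}$, the error is below the tolerance of Lemma 7, so the approximation decides satisfiability. $\square$

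## References

Anari, N.; Koehler, F.; and Vuong, T.-D. 2024. Trickle-down in localization schemes and applications. In *STOC*.

Bansal, N.; Dadush, D.; Garg, S.; and Lovett, S. 2018. The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *STOC*.

Barvinok, A., and Hartigan, J. A. 2010. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics* 45.

Batcher, K. E. 1968. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*.

Baudet, G., and Stevenson, D. 1978. Optimal sorting algorithms for parallel computers. *IEEE Transactions on Computers* 27.

Bondesson, L., and Thorburn, D. 2008. A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics* 35.

Bui, H. H.; Huynh, T. N.; and de Salvo Braz, R. 2012. Exact lifted inference with distinct soft evidence on every object. In *AAAI*.

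Csiszár, I. 1984. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12.

Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

Greenhill, C. 2000. The complexity of counting colourings and independent sets in sparse graphs and hypergraphs. *Computational Complexity* 9.

Gribkoff, E.; Van den Broeck, G.; and Suciu, D. 2014. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *UAI*.

Harshaw, C.; Sävje, F.; Spielman, D. A.; and Zhang, P. 2024. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

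Koehler, F.; Lee, H.; and Risteski, A. 2022. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*.

Kůla, V.; Kuang, Q.; Wang, Y.; Wang, Y.; and Kuželka, O. 2025. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174.

Marx, D. 2010. Can you beat treewidth? *Theory of Computing* 6.

Mittal, H.; Bhardwaj, A.; Gogate, V.; and Singla, P. 2019. Domain-size aware Markov logic networks. In *AISTATS*.

Nickel, M.; Tresp, V.; and Kriegel, H.-P. 2011. A three-way model for collective learning on multi-relational data. In *ICML*.

Niepert, M., and Van den Broeck, G. 2014. Tractability through exchangeability: A new perspective on efficient probabilistic inference. In *AAAI*.

Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62.

Rudelson, M., and Vershynin, R. 2013. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18.

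Singla, P., and Domingos, P. 2008. Lifted first-order belief propagation. In *AAAI*.

Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.

Van den Broeck, G. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *NIPS*.

Van den Broeck, G., and Darwiche, A. 2013. On the complexity and approximation of binary evidence in lifted inference. In *NIPS*.

Van den Broeck, G., and Davis, J. 2012. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In *AAAI*.
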